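# Uniform Mean Estimation from Mean Vectors Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devale, Devulapalli and Hanneke (2025) proved that the mean of a distribution on $\{0,1\}^{\mathbb N}$ can be estimated in $\ell_\infty$ if it is known to lie in a separable set $M$, and uniformly so if $M$ is totally bounded. We prove both converses when nothing is known about the dependence between coordinates, for measurable estimators and means bounded away from $0$ and $1$. The separability criterion also holds for uncountable coordinate sets. We determine when universal rates exist, when they are exponential, and when they are arbitrarily slow. We then prove a trichotomy for the number of samples needed to estimate $m$ coordinates: it is bounded, or lies between $\Omega(\log\log m)$ and $(\log m)^{o(1)}$, or is $\Theta(\log m)$. The middle case is exactly $\Theta(\log\log m)$ when the means take finitely many values. For means in $\{1/3,2/3\}$ we find the sample complexity of every class up to universal constants, and show that its $\log\log$ term is precisely the price of dependence.

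## 1 Introduction

A class of binary functions is Glivenko–Cantelli if its empirical averages converge uniformly to their expectations (Vapnik and Chervonenkis, 1971). For a countable class, listing the function values turns a data point into a vector $X\in\{0,1\}^{\mathbb N}$ with mean $q$. The property then reads $\mathbb E\|\hat q-q\|_\infty\to0$, where $\hat q$ is the empirical mean.

Devale, Devulapalli and Hanneke (2025) call a collection of distributions *UME-learnable* if some estimator has this property for all its members. They show that it suffices for the set $M$ of mean vectors to be separable, and they give learnable collections for which it is not. They ask for necessary and sufficient conditions, particularly for uncountable coordinate sets, and for a description of uniform and universal rates.

Their separability theorem uses nothing but the mean vectors, so it applies to the whole collection
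$$\mathcal Q(M)=\{\mu:\ \mathrm{Mean}(\mu)\in M\}.$$
Their non-separable examples use more: either some coordinates are deterministic, or the coordinates are independent. Functions evaluated at a common random point are seldom independent. We therefore ask which sets $M$ guarantee learnability whatever the dependence, and at what cost in samples.

### Our Contributions

The estimators below are measurable, and the means are bounded away from $0$ and $1$. Section 8 shows that neither condition can simply be dropped.

- **Separability is necessary.** On any coordinate set, $\mathcal Q(M)$ is UME-learnable if and only if $M$ is separable. Otherwise every estimator has a distribution on which it fails almost surely at every sample size.
- **Uniform and universal rates.** Uniform learnability is equivalent to total boundedness. A universal rate exists exactly for countable unions of totally bounded sets. It can be taken exponential exactly for countable discrete sets.
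- **A trichotomy in the number of coordinates.** The union bound estimates $m$ means from $O(\log m)$ samples. We characterize when knowledge of $M$ improves on this. Any improvement at all accuracies brings the cost down to $(\log m)^{o(1)}$, and an unbounded cost is at least of order $\log\log m$.
- **The price of dependence.** For $M\subseteq\{1/3,2/3\}^T$ with star number $s$, the cost has order $1+\log\min\{s,m\}+\log\log_2\min\{|M|,m+1\}$. With independent coordinates the last term disappears.

## 2 Related Works

**Local Glivenko–Cantelli and arbitrary estimators.** Cohen and Kontorovich (2023) and Blanchard and Voráček (2024) analyze the empirical mean for product measures, and Blanchard, Cohen and Kontorovich (2024) allow dependence. Cohen, Kontorovich and Weiss (2025) allow arbitrary estimators for product measures. Holzman, Moran and Shlimovich (2026) characterize uniform estimability of events in product spaces under a weak independence condition. The sufficiency of separability and of total boundedness is due to Devale et al. (2025). We recover it by the minimum distance method of Yatracos (1985).

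**Category and measurability.** Using Baire category to rule out Borel estimators goes back to Blackwell (1980); see also Mauldin and von Weizsäcker (1991). We adapt this idea to an arbitrary prescribed mean and to all sample sizes at once. The block description of comeager sets in Lemma 6 is standard (Bartoszyński and Judah, 1995).

**Universal rates and the star number.** We use universal rates in the sense of Bousquet et al. (2021). The star number and its relation to teaching sets are due to Hanneke and Yang (2015). Foster et al. (2021) study a different real-valued version. Algorithm 1 is a disagreement-based search (Cohn, Atlas and Ladner, 1994), analyzed by a leave-one-out argument like those of Hanneke (2016) and Kane et al. (2017). We stabilize its answers by random rounding, as in Impagliazzo et al. (2022).

### 2.1 Notation

The coordinate set is $T$, and $\Omega=\{0,1\}^T$ carries the product topology and the product $\sigma$-algebra. We write $\|x\|=\sup_{j\in T}|x_j|$ and $\|x\|_J=\sup_{j\in J}|x_j|$. Distances between mean vectors refer to $\|\cdot\|$. The restriction of a nonempty set $M\subseteq[0,1]^T$ to $J$ is $M|_J$. The product measure with mean $q$ is $\mathrm{Prod}(q)$. Throughout, $0<\delta<1/2$.

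## 3 Definitions and Main Results

An *estimator* $\mathcal A$ is a sequence of maps $\mathcal A_n:\Omega^n\to[0,1]^T$, each of whose output coordinates is measurable. For $\mu$ with mean $q$, put
$$\mathrm{err}_n(\mathcal A,\mu)=\mathbb E_{S\sim\mu^n}\|\mathcal A_n(S)-q\|.$$
We may use internal randomness, since averaging over it does not increase the error. For uncountable $T$, our results hold with either inner or outer expectation.

**Definition 1.** A collection $\mathcal Q$ is **UME-learnable** if some estimator has $\mathrm{err}_n(\mathcal A,\mu)\to0$ for every $\mu\in\mathcal Q$. It is **uniformly learnable** if the convergence can be made uniform in $\mu$.

**Definition 2.** A *rate* is a positive nonincreasing function $R$ on $(0,\infty)$ that tends to $0$. It is a **universal rate** for $\mathcal Q$ if there is an estimator such that every $\mu\in\mathcal Q$ has constants $C,c>0$ with $\mathrm{err}_n(\mathcal A,\mu)\le CR(cn)$ for all $n$.

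The next quantity takes the worst case over sets of $m$ coordinates, as the growth function does in VC theory. The estimator observes only those coordinates.

**Definition 3.** For $P\subseteq[0,1]^J$ with $J$ finite, let $r_n(P)=\inf_{\mathcal A}\sup_{\mu\in\mathcal Q(P)}\mathrm{err}_n(\mathcal A,\mu)$. Put
$$r_n(M,m)=\sup_{|J|\le m}r_n(M|_J),\qquad n_M(m,\varepsilon)=\min\{n\ge1: r_n(M,m)\le\varepsilon\}.$$

**Definition 4.** An **$(\varepsilon,\eta)$-star** of size $s$ consists of distinct coordinates $j_1,\dots,j_s$ and vectors $q^0,\dots,q^s\in M$ such that, for all $1\le i,l\le s$ with $l\ne i$,
$$|q^i_{j_i}-q^0_{j_i}|>\varepsilon,\qquad |q^i_{j_l}-q^0_{j_l}|\le\eta .$$
We say $M$ has **unbounded stars** if, for some $\varepsilon>0$, such stars exist for all $\eta>0$ and all $s$. Otherwise it has **bounded stars**.

**Main Results.** For $M\subseteq[\delta,1-\delta]^T$ we prove:

- a characterization of UME-learnability of $\mathcal Q(M)$ (Theorem 7);
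- characterizations of uniform learnability, of the existence of a universal rate, and of exponential rates (Theorem 10);
- a trichotomy for $n_M(m,\varepsilon)$ (Theorem 11);
- the order of $n_M$, with universal constants, for means in $\{1/3,2/3\}$ (Theorem 16).

Several upper bounds use the following standard selection step.

**Lemma 5.** For every finite nonempty $C\subseteq[0,1]^T$ there is a set $J_C$ of at most $|C|^2$ coordinates with the following property. For all vectors $q$ and $y$, any $\tilde q\in C$ minimizing $\|\tilde q-y\|_{J_C}$ satisfies
$$\|\tilde q-q\|\le5\,\mathrm{dist}(q,C)+4\|y-q\|_{J_C}.$$

*Proof.* For each pair in $C$, include a coordinate at which the two vectors differ by at least half their distance. If $c\in C$ is nearest to $q$, then
$$\|\tilde q-c\|\le2\|\tilde q-c\|_{J_C}\le4\|c-y\|_{J_C}\le4\|c-q\|+4\|y-q\|_{J_C}.\qquad\blacksquare$$

Taking $y=\hat q$ and using the bound $\mathbb E\|\hat q-q\|_J\le\sqrt{\log(2|J|)/(2n)}$, we obtain, for every distribution,
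$$\mathbb E\|\tilde q-q\|\le5\,\mathrm{dist}(q,C)+4\sqrt{\log(2|C|)/n}.\tag{1}$$

## 4 Separability is Necessary for UME-learnability

A *cylinder* in $\Omega^n$ is a nonempty set obtained by fixing finitely many bits. We use four standard facts; see Kechris (1995) for background.

1. No cylinder is meager, by the Baire category theorem.
2. A disjoint family of cylinders is countable, since each has positive fair-coin measure.
3. Measurable sets have the Baire property. Thus, if $E$ is measurable and $E\cap U$ is non-meager for a cylinder $U$, then $V\setminus E$ is meager for some cylinder $V\subseteq U$.
4. A measurable set depends on a countable set $J$ of coordinates. If it is comeager, so is its trace on $J$. This follows from facts 1 and 3, because preimages of meager sets under the projection are meager.

The first step shows that fixing the mean does not prevent the sample from being topologically generic.

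**Lemma 6.** Let $T=\mathbb N$, and let $G_n\subseteq\Omega^n$ be a comeager Borel set for each $n$. There are distributions $\mu_q$, $q\in[\delta,1-\delta]^{\mathbb N}$, such that $\mathrm{Mean}(\mu_q)=q$ and $\mu_q^n(G_n)=1$ for every $n$. Moreover, for each cylinder $V$, the map $q\mapsto\mu_q^n(V)$ is continuous in the product topology.

*Proof.* Choose dense open sets $O_{n,r}$ with $\bigcap_rO_{n,r}\subseteq G_n$. Let $(n_k,r_k)_{k\ge1}$ list every pair of positive integers infinitely often.

We construct consecutive finite intervals $B_1,B_2,\dots$ partitioning $\mathbb N$, and patterns $w^{k,1},\dots,w^{k,n_k}\in\{0,1\}^{B_k}$, such that
$$x^i|_{B_k}=w^{k,i}\text{ for all }i\le n_k\quad\Longrightarrow\quad(x^1,\dots,x^{n_k})\in O_{n_k,r_k}.\tag{2}$$
View an $n_k$-tuple as one sequence over the alphabet $\{0,1\}^{n_k}$. It has finitely many possible prefixes $u$ on $B_1\cup\dots\cup B_{k-1}$. Start with any nonempty word $w$. For each $u$ in turn, extend $w$ so that every sequence beginning with $uw$ lies in $O_{n_k,r_k}$. This is possible because that set is dense and open. The final word defines $B_k$ and the patterns.

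Let $\bar w^k$ be the average of the patterns on $B_k$. Under $\mu_q$ the blocks are independent, and block $k$ is drawn as follows.

- With probability $\delta$, it is a uniformly chosen pattern $w^{k,i}$.
- Otherwise its bits are independent, with means $(q_j-\delta\bar w^k_j)/(1-\delta)$.

These means lie in $[0,1]$, and the overall mean is exactly $q$. The probability of a cylinder is a polynomial in finitely many $q_j$, which gives continuity.

Fix $(n,r)$. In each of the infinitely many blocks assigned to this pair, a sample of size $n$ satisfies the left side of (2) with probability at least $(\delta/n)^n$. These events are independent, so $\mu_q^n(O_{n,r})=1$. $\blacksquare$

**Theorem 7.** Let $T$ be any set and $M\subseteq[\delta,1-\delta]^T$. Then $\mathcal Q(M)$ is UME-learnable if and only if $M$ is separable.

More precisely, suppose $M$ has an uncountable subset $P$ with pairwise distances greater than $2\varepsilon$. Then for every estimator there is a distribution $\mu$ with mean $q\in P$ such that $\|\mathcal A_n(S)-q\|>\varepsilon$ almost surely for every $n$.

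*Proof.* If $M$ is separable, apply (1) to the first $n$ points of a countable dense subset. If it is not, a set $P$ as in the statement exists for some $\varepsilon>0$. So it remains to prove the second assertion.

For $q\in P$ and $t\in T$, consider the measurable set
$$E_{n,q,t}=\{S:|\mathcal A_n(S)_t-q_t|>\varepsilon\}.$$
Say that $q$ is *captured at $n$* if there is a cylinder $U_q$ such that $U_q\cap E_{n,q,t}$ is meager for every $t$.

Suppose distinct $q,q'\in P$ are both captured at $n$. Choose $t$ with $|q_t-q'_t|>2\varepsilon$. Then $E_{n,q,t}\cup E_{n,q',t}=\Omega^n$, so $U_q\cap U_{q'}$ is meager, and hence empty. By fact 2, only countably many vectors are captured at each $n$. Fix $q\in P$ that is never captured.

Fix $n$. By fact 3, every cylinder contains a cylinder $V$ such that $V\setminus E_{n,q,t}$ is meager for some $t=t(V)$. A maximal disjoint family of such cylinders is countable and has dense union. The union $G_n$ of the corresponding sets $E_{n,q,t(V)}$ is therefore measurable and comeager. On $G_n$ the error exceeds $\varepsilon$.

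All the sets $G_n$ depend on a single countably infinite $J\subseteq T$. Using fact 4, apply Lemma 6 on $J$, and draw the remaining coordinates independently with means $q_t$. The resulting $\mu$ has mean $q$ and satisfies $\mu^n(G_n)=1$ for all $n$. $\blacksquare$

Very little dependence is needed. In Lemma 6, the probability $\delta$ of using a pattern in block $k$ can be replaced by any $p_k\le\delta$ that tends to $0$ slowly enough. Covariances between distinct coordinates are then at most $p_k$ in absolute value inside block $k$, and zero between blocks.

If the estimator must tolerate misspecification of $M$, the assumption involving $\delta$ is unnecessary.

**Corollary 8.** Let $M\subseteq[0,1]^T$ be arbitrary. Then $M$ is separable if and only if there are an estimator and a constant $K$ such that every distribution $\mu$ satisfies
$$\limsup_n\mathrm{err}_n(\mathcal A,\mu)\le K\,\mathrm{dist}(\mathrm{Mean}(\mu),M).$$

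*Proof.* For separable $M$, (1) gives $K=5$. Otherwise $M$ has an uncountable subset with pairwise distances greater than some $3\varepsilon>0$. Given $K$, choose $\delta\le1/6$ with $K\delta<\varepsilon$. The map $q\mapsto\delta+(1-2\delta)q$ moves each point by at most $\delta$ and keeps these distances above $2\varepsilon$. Apply Theorem 7 to the image. $\blacksquare$

## 5 Total Boundedness is Necessary for Uniform Rates

The estimator in (1) selects from a finite set fixed before the data are seen. The continuity in Lemma 6 shows that no estimator can be much more accurate than some such set.

**Lemma 9.** Let $M\subseteq[\delta,1-\delta]^{\mathbb N}$ be separable. For every estimator $\mathcal A$ there are finite sets $C_n$ and distributions $\mu_q$ with mean $q$ such that
$$\mathrm{dist}(q,C_n)\le4\,\mathrm{err}_n(\mathcal A,\mu_q)+2/n\qquad\text{for all }q\in M,\ n\ge1.$$

*Proof.* Enumerate a countable dense set $D\subseteq M$. Let $\mathcal B_n(S)$ be its first point within distance $\mathrm{dist}(\mathcal A_n(S),D)+1/n$ of $\mathcal A_n(S)$. This map is measurable, and for $q\in M$,
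$$\|\mathcal B_n(S)-q\|\le2\|\mathcal A_n(S)-q\|+1/n.$$

Since $\mathcal B_n$ takes countably many values, every cylinder contains a cylinder on which $\mathcal B_n$ is constant outside a meager set. Take a maximal disjoint family $V_{n,1},V_{n,2},\dots$ of such cylinders, with values $c_{n,i}$. The set $G_n=\bigcup_i(V_{n,i}\cap\{\mathcal B_n=c_{n,i}\})$ is comeager. Let $\mu_q$ be given by Lemma 6.

As $i$ grows, the continuous functions $q\mapsto\mu_q^n(V_{n,1}\cup\dots\cup V_{n,i})$ increase to $1$ on the compact space $[\delta,1-\delta]^{\mathbb N}$. So for some $i(n)$ the function exceeds $1/2$ everywhere. Put $C_n=\{c_{n,i}:i\le i(n)\}$. Under every $\mu_q$ we have $\mathcal B_n(S)\in C_n$ with probability at least $1/2$. Hence, for $q\in M$,
$$\tfrac12\mathrm{dist}(q,C_n)\le\mathbb E\|\mathcal B_n(S)-q\|\le2\,\mathrm{err}_n(\mathcal A,\mu_q)+1/n.\qquad\blacksquare$$

**Theorem 10.** Let $M\subseteq[\delta,1-\delta]^{\mathbb N}$.

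1. $\mathcal Q(M)$ is uniformly learnable if and only if $M$ is totally bounded.
2. $\mathcal Q(M)$ has a universal rate if and only if $M$ is a countable union of totally bounded sets.
3. $\mathcal Q(M)$ has universal rate $e^{-n}$ if and only if $M$ is countable and all its points are isolated.

If $M$ is separable but is not a countable union of totally bounded sets, learning is possible but arbitrarily slow. That is, for every estimator and every rate $R$, some $\mu\in\mathcal Q(M)$ has $\mathrm{err}_n(\mathcal A,\mu)\ge R(n)$ infinitely often.

*Proof.* In each necessity claim, $M$ is separable by Theorem 7.

*Part 1.* Sufficiency follows from (1), and necessity from Lemma 9.

*Part 2.* Suppose $\mathcal A$ attains the universal rate $R$, and take $\mu_q$ from Lemma 9. The sets
$$M_k=\{q\in M:\mathrm{err}_n(\mathcal A,\mu_q)\le kR(n/k)\text{ for all }n\}$$
cover $M$, and each is totally bounded by that lemma.

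Conversely, let $M$ be an increasing union of totally bounded sets $M_k$. Let $k(n)\to\infty$ so slowly that, for large $n$, $M_{k(n)}$ has a $1/k(n)$-cover with at most $n$ points. By (1), the error on each distribution is eventually at most $5/k(n)+4\sqrt{\log(2n)/n}$. This gives a universal rate.

*Part 3.* Suppose $M$ is countable and its points are isolated. Apply Lemma 5 to its first $n$ points, with $y=\hat q$. Let $\rho>0$ be the distance from the true $q$ to the rest of $M$. Once $q$ is a candidate, a wrong selection requires $\|\hat q-q\|_{J_C}\ge\rho/4$. By Hoeffding's inequality, this has probability at most $2n^2e^{-n\rho^2/8}$.

A separable set of isolated points is countable. So for necessity it is enough to treat a non-isolated point $q\in M$. Choose $q^k\in M$ with $0<\varepsilon_k=\|q^k-q\|\le\delta4^{-k}$. Put $u^k=(q^k-q)/\varepsilon_k$ and $\nu_k^\pm=\mathrm{Prod}((1\pm u^k)/2)$, and define
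$$\mu=(1-2\delta)\,\mathrm{Prod}\Big(\frac{q-\delta}{1-2\delta}\Big)+\sum_{k\ge1}\delta2^{-k}(\nu_k^++\nu_k^-),\qquad \mu_k=\mu+\varepsilon_k(\nu_k^+-\nu_k^-).$$
These are probability measures with means $q$ and $q^k$, and $\mu_k\le(1+2^{-k})\mu$. Any consistent estimator therefore satisfies
$$(1+2^{-k})^n\,\mathrm{err}_n(\mathcal A,\mu)\ge\mathbb E_{S\sim\mu_k^n}\|\mathcal A_n(S)-q\|\longrightarrow\varepsilon_k>0.$$
Since $k$ is arbitrary, the error under $\mu$ does not decay exponentially.

The last assertion of the theorem follows from Theorem 7 and part 2. $\blacksquare$

## 6 The Cost of $m$ Coordinates Obeys a Trichotomy

In this section and the next, sample spaces are finite, so the lower bounds hold for all estimators.

**Theorem 11.** Let $M\subseteq[\delta,1-\delta]^T$. For every sufficiently small $\varepsilon>0$, the following hold as $m\to\infty$, with constants depending on $M$ and $\varepsilon$.

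1. If $M$ is totally bounded, then $n_M(m,\varepsilon)=O(1)$.
2. If $M$ is not totally bounded and has bounded stars, then
$$\Omega(\log\log m)\le n_M(m,\varepsilon)\le(\log m)^{o(1)}.$$
If, in addition, all entries of $M$ lie in one finite set, then $n_M(m,\varepsilon)=\Theta(\log\log m)$.
3. If $M$ has unbounded stars, then $n_M(m,\varepsilon)=\Theta(\log m)$.

### 6.1 Lower bounds

View $M$ as a matrix with one row for each vector. A finite matrix is a *limit pattern* of $M$ if it is an entrywise limit of submatrices of $M$, with rows and columns taken in any order. We identify a pattern with its set of rows.

**Lemma 12.** If $P$ is a limit pattern of $M$ with at most $m$ columns, then $r_n(M,m)\ge r_n(P)$.

*Proof.* Fix $\eta\in(0,\delta)$. Choose $J$ so that each row $p$ of $P$ is within $\eta$ of some $q\in M|_J$. Put $\lambda=\eta/\delta$. If $\mu$ has mean $p$, then
$$\mu'=(1-\lambda)\mu+\lambda\,\mathrm{Prod}\big(p+(q-p)/\lambda\big)$$
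has mean $q$. The total variation distance between $\mu^n$ and $(\mu')^n$ is at most $n\lambda$. Thus $r_n(P)\le r_n(M|_J)+n\eta/\delta+\eta$. Let $\eta\to0$. $\blacksquare$

The first hard pattern is an exact star. It has $s\ge2$ columns and rows $p^0,\dots,p^s\in[\delta,1-\delta]^s$, where $p^i$ differs from $p^0$ only in column $i$, and there by at least $\varepsilon_0$. We have $\mathrm{KL}(\mathrm{Prod}(p^i)\,\|\,\mathrm{Prod}(p^0))\le\log(1/\delta)$. Fano's inequality then gives, even for product measures,
$$r_n(P)\ge\frac{\varepsilon_0}{2}\Big(1-\frac{n\log(1/\delta)+\log2}{\log s}\Big).\tag{3}$$

The second pattern is hard because of dependence. A **comb of depth $L$** is a two-valued matrix with rows indexed by the leaves $b\in\{0,1\}^L$ and columns by the internal nodes $v\in\{0,1\}^{<L}$ of a binary tree. Each column $v$ must satisfy two conditions.

- On leaves below $v$, it takes one value below $v0$ and the other below $v1$.
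- On any other leaf $b$, its value depends only on the first position at which $b$ and $v$ differ.

For example, the threshold matrix with $2^L$ rows and $2^L-1$ columns is a comb. Its entry records whether $b$ lies to the left or the right of $v$.

**Lemma 13.** Let $P$ be a comb of depth $L$ with values $\alpha\ne\gamma$ in $[\delta,1-\delta]$. If $L(\delta/2)^n\ge1$, then $r_n(P)\ge|\alpha-\gamma|/4$.

*Proof.* We hide the leaf in a table of pointers and let each data point miss a few levels of the table, while keeping its mean exact.

Write the entries as $c+d\,\sigma(b,v)$, where $c=(\alpha+\gamma)/2$, $d=(\alpha-\gamma)/2$ and $\sigma(b,v)=\pm1$. A table $f:\{0,1\}^{<L}\to\{0,1\}$ defines a leaf $b(f)$, reached by following the pointers from the root. For $v=v_1\cdots v_k$, put
$$z_i=\mathbf 1[f(v_1\cdots v_i)\ne v_{i+1}]\quad(0\le i<k),\qquad z_k=f(v).$$
By the definition of a comb, there are signs $a_0,\dots,a_{k+1}$, depending only on $v$, such that
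$$\sigma(b(f),v)=F_v(z):=\sum_{i=0}^ka_iz_i\prod_{l<i}(1-z_l)+a_{k+1}\prod_{l\le k}(1-z_l).$$

Let $\rho=\delta/2$. To draw a data point from $\mu_f$, first draw independent bits $\xi_0,\dots,\xi_{L-1}$ with $\mathbb P(\xi_i=0)=\rho$. These bits are shared by all columns. For each $v$, put $\tilde z_i=z_i\xi_i/(1-\rho)$. Given $\xi$, draw the coordinates independently as
$$X_v\sim\mathrm{Bernoulli}\big(c+dF_v(\tilde z)\big).$$

We check that this is a valid parameter. If $K$ of the $\tilde z_i$ are nonzero and $\kappa=\rho/(1-\rho)$, then
$$|F_v(\tilde z)|\le\frac1{1-\rho}\sum_{i=0}^{K-1}\kappa^i+\kappa^K=\frac{1-\kappa^K}{1-2\rho}+\kappa^K\le\frac1{1-\delta}\le1+2\delta.$$
Since $|d|\le1/2$, the parameter lies within $\delta$ of the interval between $\alpha$ and $\gamma$, and hence in $[0,1]$. Since $F_v$ is affine in each variable, $\mathbb EF_v(\tilde z)=F_v(z)$. So the mean of $\mu_f$ is row $b(f)$.

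Now choose $f$ uniformly and draw $n$ data points. With probability $1-(1-\rho^n)^L\ge1/2$, some level $i$ has $\xi_i=0$ in all of them. Condition on the $n$ vectors $\xi$, and suppose such a level exists. Flipping every pointer at that level preserves both the law of $f$ and the conditional law of the data. It changes $b(f)$, so it moves the mean by $|\alpha-\gamma|$. By the triangle inequality, the conditional expected error of any estimator is at least $|\alpha-\gamma|/2$. $\blacksquare$

*Proof of the lower bounds in Theorem 11.* Suppose $M$ has unbounded stars. By compactness, it has exact stars of every size as limit patterns, with a fixed $\varepsilon_0$. Lemma 12 and (3), with $s=m$, give $\Omega(\log m)$.

Now suppose $M$ has bounded stars and is not totally bounded. Choose $x^1,x^2,\ldots\in M$ with pairwise distances greater than some $2\varepsilon_0>0$. These distances are witnessed on a countable set $J_0$. Pass to a subsequence converging coordinatewise on $J_0$ to a vector $x^\infty$. After discarding at most one term, we can choose $j_i\in J_0$ with $|x^i_{j_i}-x^\infty_{j_i}|>\varepsilon_0$.

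By a diagonal argument, we may assume that the limits
$$\alpha=\lim_l\lim_ix^i_{j_l},\qquad\beta=\lim_ix^i_{j_i},\qquad\gamma=\lim_i\lim_lx^i_{j_l}$$
exist. Then $|\alpha-\beta|\ge\varepsilon_0$. For any $\eta>0$, along a sufficiently sparse subsequence, the entry $x^i_{j_l}$ is within $\eta$ of $\alpha$, $\beta$ or $\gamma$ according as $l<i$, $l=i$ or $l>i$. For small $\eta$, the coordinates $j_l$ in this subsequence are distinct.

If $\alpha=\gamma$, these matrices give unbounded stars, with an extra row as the center. So $\alpha\ne\gamma$. Keeping the odd rows and the even columns shows that all threshold matrices with values $\alpha,\gamma$ are limit patterns. Lemmas 12 and 13, with $L=\lfloor\log_2(m+1)\rfloor$, give $\Omega(\log\log m)$ for $\varepsilon<|\alpha-\gamma|/4$. $\blacksquare$

### 6.2 Upper bounds

We first show that bounded stars allow the mean to be found from $O(\log m)$ approximate coordinate queries. We then simulate those queries from data.

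> **Algorithm 1: Search$(J,\varepsilon,\eta,s)$**
>
> Set $U\gets J$. Repeat $\lceil\log_2(|J|/\varepsilon)\rceil$ times, stopping if $U$ is empty:
> 1. Draw $2s$ coordinates independently and uniformly from $U$, and query each.
> 2. Let $V$ be the set of vectors in $M$ within $\eta/2$ of all these answers. Stop if $V$ is empty.
> 3. For each $j\in U$ such that $\{q'_j:q'\in V\}$ has diameter at most $2\varepsilon$, set $\tilde q_j$ to the midpoint of its infimum and supremum, and remove $j$ from $U$.
>
> Return $\tilde q$, with unassigned entries set to $0$.

To compare different runs on the same coins, give each query its own random ordering of $J$ and let it select the first element of $U$. There are at most $D=2s\lceil\log_2(|J|/\varepsilon)\rceil$ queries.

**Lemma 14.** Suppose $\eta\le\varepsilon$ and $M|_J$ has no $(\varepsilon,\eta)$-star of size $s$. Let $q\in M$. If each query $j$ is answered within $\eta/2$ of $q_j$, then $\|\tilde q-q\|_J\le\varepsilon$ with probability at least $1-\varepsilon$.

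*Proof.* We always have $q\in V$, so every assigned entry is within $\varepsilon$ of the truth. If $j$ survives a round, some $q'\in M$ differs from $q$ by more than $\varepsilon$ at $j$, and by at most $\eta$ at every coordinate drawn in that round.

Draw $2s+1$ coordinates from $U$. Fewer than $s$ of the draws can have this property relative to all the other draws, since they would form a star centered at $q$. By exchangeability, the expected surviving fraction of $U$ is at most $s/(2s+1)<1/2$. The final expected size of $U$ is therefore at most $\varepsilon$. $\blacksquare$

*Proof of the upper bounds in Theorem 11.* Case 1 follows from (1), since a cover of $M$ restricts to a cover of $M|_J$. The empirical mean gives $O(\log m)$ for every $M$, which settles case 3.

Suppose $M$ has bounded stars. Fix $\varepsilon\in(0,1)$, choose $\eta>0$ and $s$ as in Lemma 14, and let $|J|\le m$. Then $D=O(\log m)$.

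*Finitely many values.* Let $g$ be the smallest gap between possible values. Answer query $j$ with the possible value nearest to $\hat q_j$. Compare this run with the *ideal run*, which uses the same coins and the exact answers $q_j$.

The coordinates queried by the ideal run are independent of the data. With probability at least $1-2De^{-ng^2/2}$, the empirical answers are correct at all of them, and the two runs then coincide. Thus $n=O(g^{-2}\log(D/\varepsilon))=O(\log\log m)$ samples give expected error at most $3\varepsilon$.

*General values.* We use a first sample, of size $n$, to reduce the number of relevant coordinates.

Give each query an independent shift $\theta$, uniform on $\{0,\eta/n,\dots,(n-1)\eta/n\}$. The ideal run now answers query $j$ by rounding $q_j$ to the nearest point of $\theta+\eta\mathbb Z$. Our *guess* for that answer is the rounding of $\hat q_j$. The ideal run is independent of the data, and each shift is independent of the coordinate being queried. So each guess along the ideal run is wrong with probability at most
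$$\frac{\max_j\mathbb E|\hat q_j-q_j|}{\eta}+\frac1n\le\frac2{\eta\sqrt n}.$$
Put $\lambda=2/(\varepsilon\eta\sqrt n)$, and take $n$ large enough that $\lambda\le1$. By Markov's inequality, at most $\lambda D$ guesses are wrong with probability at least $1-\varepsilon$.

Let $C$ be the set of outputs of all runs, on the given coins, that depart from the guessed answer at most $\lambda D$ times. A rounded answer has at most $w=\lceil1/\eta\rceil+2$ possible values. A run is determined by the positions and values of its departures, so
$$|C|\le\sum_{i\le\lambda D}\binom Diw^i\le(ew/\lambda)^{\lambda D}.$$
Consequently $|C|^2\le m'$ for a deterministic $m'$ with $\log m'=O(1+n^{-1/3}\log m)$. By Lemma 14, $\mathbb E\,\mathrm{dist}(q|_J,C)\le3\varepsilon$.

Use $n'$ fresh samples to estimate $q$ on $J_C$, and select from $C$ by Lemma 5. This yields
$$r_{n+n'}(M,m)\le15\varepsilon+4\,r_{n'}(M,m').\tag{4}$$

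We now show by induction on $k\ge3$ that $n_M(m,\varepsilon)=O((\log m)^{3/k})$ for every $\varepsilon$. The empirical mean gives the case $k=3$. For the inductive step, take $n=\lceil(\log m)^{3/(k+1)}\rceil$. Then $\log m'=O((\log m)^{k/(k+1)})$, and (4) gives
$$n_M(m,19\varepsilon)\le n+n_M(m',\varepsilon)=O\big((\log m)^{3/(k+1)}\big).$$
Since $\varepsilon$ and $k$ are arbitrary, $n_M(m,\varepsilon)\le(\log m)^{o(1)}$. $\blacksquare$

## 7 The Price of Dependence is a Double Logarithm

For two-valued means we can remove the dependence of the constants on $M$. The *star number* of a two-valued class is the supremum of the sizes of its $(0,0)$-stars. The main step shows that a large class without large stars contains a deep comb.

**Lemma 15.** Let $H$ be a two-valued class on finitely many coordinates, with star number at most $s$, where $s\ge1$. If $|H|>2^{9s^2L}$, then $H$ has a comb of depth $L$ as a submatrix.

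*Proof.* For each $h\in H$, fix an inclusion-minimal set $I_h$ of coordinates that distinguishes $h$ from all other members of $H$. Minimality gives a star on $I_h$ centered at $h$, so $|I_h|\le s$. Write $I(V)=\bigcup_{h\in V}I_h$.

We claim that every $V\subseteq H$ with $|V|>2^{9s^2}$ has subsets $V_0,V_1$, each of size at least $2^{-9s^2}|V|$, such that:

- every coordinate in $I(V_0)$ is constant on $V_1$, and every coordinate in $I(V_1)$ is constant on $V_0$;
- some $j\in I(V)$ takes one value on $V_0$ and the other on $V_1$.

Draw $g_1,\dots,g_{4s},h,h'$ independently and uniformly from $V$. The values on $W=\bigcup_iI_{g_i}$ partition $V$ into at most $2^{4s^2}$ cells. Say that $h'$ *splits* $h$ if some coordinate in $I_{h'}$ is not constant on the cell of $h$.

Fix $h$ and write $g_{4s+1}=h'$. Suppose $g_i$ splits $h$ when the cells are defined by the other $4s$ draws. Then some member of $V$ differs from $h$ at a coordinate of $I_{g_i}$ and agrees with $h$ on every other $I_{g_l}$. These coordinates and members form a star, so at most $s$ indices $i$ have this property. By exchangeability, $h'$ splits $h$ with probability less than $1/4$.

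We can therefore fix $W$ so that, for at least half of the pairs $(h,h')$, neither splits the other. Some product of cells $C_0\times C_1$ contains at least $2^{-8s^2-1}|V|^2$ of these pairs. They form a product $V_0\times V_1$, where
$$V_a=\{h\in C_a:\text{ every coordinate in }I_h\text{ is constant on }C_{1-a}\}.$$
Hence $|V_a|\ge2^{-9s^2}|V|>1$. If $C_0=C_1$, then for $h\in V_0$ the definition of $I_h$ would force $C_0=\{h\}$. So the cells are distinct, and some $j\in W$ separates them. This proves the claim.

Apply the claim recursively, starting from $H$. We obtain sets $V_v$ for $|v|\le L$ and coordinates $j_v\in I(V_v)$ for $|v|<L$. Choose one row from each $V_b$ with $b\in\{0,1\}^L$.

The first condition for a comb holds by construction. For the second, suppose $v$ extends $u0$ and $b$ extends $u1$; the other case is symmetric. Then $j_v\in I(V_{u0})$, so $j_v$ is constant on $V_{u1}$, and the entry depends only on $u$. The two conditions also imply that the columns are distinct. $\blacksquare$

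**Theorem 16.** Let $M\subseteq\{1/3,2/3\}^T$ have at least two elements and star number $s\le\infty$. For all $m\ge1$, up to universal constant factors,
$$n_M(m,1/20)\asymp1+\log\min\{s,m\}+\log\log_2\min\{|M|,m+1\}.$$
If only product measures are allowed, the corresponding sample complexity has order $1+\log\min\{s,m\}$.

*Proof.* Put $s'=\min\{s,m\}$ and $N=\min\{|M|,m+1\}$. We use the elementary fact that any $k$ distinct vectors remain distinct on some set of at most $k-1$ coordinates.

*Upper bound.* Given $|J|\le m$, the members of $M|_J$ are distinguished by a set $J'\subseteq J$ with $|J'|<N$. Run the finite-valued estimator of Section 6.2 on $J'$, with $\varepsilon=\eta=1/60$ and star bound $s'+1$. It makes $D=O(s'\log N)$ queries and uses $O(\log D)$ samples. With probability at least $1-1/30$ it recovers $q$ exactly on $J'$, and hence on $J$.

*Lower bound.* Let $n=n_M(m,1/20)$. Inequality (3), with $\delta=\varepsilon_0=1/3$, gives $\log s'\le3n$.

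Choose $|J|\le m$ such that $M|_J$ has at least $N$ members. This class has no comb of depth $6^n$, since Lemmas 12 and 13 would then give $r_n(M,m)\ge1/12$. Lemma 15 gives $\log_2N\le9(s')^26^n$. Hence $\log\log_2N=O(n)$.

*Product measures.* The lower bound (3) still applies. For the upper bound, select the member of $M|_J$ with maximum likelihood.

Fix the true $q$ and $r\ge1$. Consider the sets of coordinates on which members at Hamming distance $r$ differ from $q$. In a minimal subfamily with the same union, each set has an element that belongs to no other. This gives a star, so the union has at most $s'r$ elements. There are thus at most $\binom{s'r}{r}\le(es')^r$ members at distance $r$.

By Hoeffding's inequality for $nr$ independent bits, each such member has likelihood at least that of $q$ with probability at most $e^{-nr/18}$. The error probability is at most $\sum_{r\ge1}(es'e^{-n/18})^r$, which is below $1/20$ for some $n=O(1+\log s')$. $\blacksquare$

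## 8 Examples

**The tree.** Devale et al. (2025) learn the product measures whose means are $2/3$ along one branch of the infinite binary tree and $1/3$ elsewhere. This set of means is not separable. By Theorem 7, no estimator succeeds once independence is dropped.

**Monotone means.** On $T=\mathbb N$, threshold vectors with values $1/3$ and $2/3$ have star number $2$. By Theorem 16, locating the change point among $m$ positions takes $\Theta(1)$ samples under independence and $\Theta(\log\log m)$ samples in general.

The order $\log\log m$ also holds for all nondecreasing vectors in $[1/3,2/3]^m$. Start from $[1,m]$, and bisect an interval $[a,b]$ with $b>a+1$ whenever $\hat q_b-\hat q_a>4\varepsilon$. In the full bisection tree, only $O(\varepsilon^{-1}\log m)$ intervals have $q_b-q_a>2\varepsilon$. Suppose $\hat q$ is $\varepsilon$-accurate at their midpoints and at $1$ and $m$. Then only those intervals can be bisected, and copying $\hat q$ from the nearest endpoint on the left has error at most $7\varepsilon$. A union bound over these coordinates completes the argument.

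**Means at the boundary.** As Devale et al. (2025) observe, the non-separable set $M=\{0,1\}^{\mathbb N}$ is learned from one data point. So Theorem 7 needs some condition near $0$ and $1$.

**Codes.** Index the coordinates by pairs $(k,a)$ with $k\ge1$ and $a\in\{0,1\}^k$. For $\theta\in\{0,1\}^{\mathbb N}$, put
$$q^\theta_{k,a}=\tfrac13+\tfrac13\Big(\sum_{i\le k}a_i\theta_i\bmod2\Big).$$
These vectors form a non-separable set $M_{\rm code}$.

Within block $k$, distinct codewords differ in half the coordinates. Take a majority vote in each coordinate of the block, and let $\hat\theta^k\in\{0,1\}^k$ index the nearest codeword. Each vote errs with probability at most $e^{-n/18}$. By Markov's inequality, under any dependence,
$$\mathbb P\big(\hat\theta^k\ne(\theta_1,\dots,\theta_k)\big)\le4e^{-n/18}.\tag{5}$$
Block $k$ thus needs $O(1)$ samples. The $2^k$ non-central rows of an exact star with values $1/3,2/3$ are isometric to it, but need $\Omega(k)$ samples. Covering numbers therefore do not determine the optimal rate. The same example shows the role of measurability.

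**Proposition 17.** Assume the continuum hypothesis. Then a universally measurable estimator has error at most $8e^{-n/18}$ on all of $\mathcal Q(M_{\rm code})$.

*Proof.* We use Mokobodzki's theorem (Meyer, 1973). Under the continuum hypothesis, there is a positive linear functional $\Lambda$ on $\ell_\infty$ that extends the limit, is universally measurable on $[0,1]^{\mathbb N}$, and satisfies $\mathbb E\Lambda((Y_k)_k)=\Lambda((\mathbb EY_k)_k)$ for all $[0,1]$-valued random sequences.

Estimate $\theta_i$ by rounding $\Lambda((\hat\theta^k_i)_k)$, with the terms $k<i$ set to zero. Let $Y_k$ indicate the event in (5). If $\Lambda(Y)<1/2$, every bit is correct. By Markov's inequality, this fails with probability at most $8e^{-n/18}$. $\blacksquare$

So Theorem 7 cannot be extended in ZFC to all universally measurable estimators. For $T=\mathbb N$, its proof does cover all estimators with the Baire property, including those measurable for the $\sigma$-algebra generated by the analytic sets.

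## 9 Conclusion

For measurable estimators and means bounded away from $0$ and $1$, separability is exactly the condition on mean vectors that guarantees UME-learnability. Total boundedness plays the same role for uniform learnability. On finitely many coordinates there are two obstructions. Stars force the full cost of the union bound, even under independence. Combs force a doubly logarithmic cost, which for thresholds is due entirely to dependence.

## 10 Extensions and open problems

- We have not determined the exact order in the middle case of Theorem 11 for general real-valued classes. Do bounded stars always give $O(\log\log m)$?
- Theorem 10 says when uniform and universal rates exist, but does not compute the optimal rate of every totally bounded set. The code example shows that an answer must use more than the metric on $M$.
- Which sets of means approaching $0$ or $1$ are learnable when no misspecification is allowed?
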